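# Top-K MoE Training without the M/K Factor: A Near-Optimal Rate for Analytic Score Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing convergence bound for Mixture-of-Experts (MoE) models with $N$ layers, $M$ experts per layer and top-$K$ routing is $O((1+M/K)/\sqrt T)$ after $T$ iterations. It requires balanced expert loads and summable routing changes. We give a modified training algorithm, using two sparse passes per token, that needs neither hypothesis. Assume that the network is smooth on each fixed route, that route changes and gradient noise are bounded, and that the loss-weighted densities of the routing scores are analytic at scale $1/\Lambda$. Then the loss of the unmodified hard top-$K$ model is differentiable, and its average squared gradient norm is $\tilde O((\Lambda NK)^2T^{-2/3})$. Apart from the constants in the assumptions, $M$ enters only through logarithms. For $M\ge2K$ and large $T$, we prove a lower bound of $\Omega((NK/T)^{2/3})$ for methods that query derivatives on fresh tokens, so the exponent $2/3$ is optimal. Without analyticity, and in particular on finite datasets, the exponent $2/3$ still holds for noisy gates, and for hard gates whose near-ties are summable along training.

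## 1. Introduction

An MoE layer (Jacobs et al., 1991) contains many experts and a gate that scores them. Under top-$K$ routing (Shazeer et al., 2017; Fedus et al., 2022), a token visits only the $K$ best-scoring experts. This saves computation, but the loss of a token jumps when two experts exchange places at the selection threshold. Smooth optimization theory therefore does not apply directly.

The paper *Rethinking Convergence in MoE Training: The Role of Routing Sparsity*, cited below as (RCMT, 2026), studies this problem for deep models. It bounds the average squared gradient norm of SGD by $O((1+M/K)/\sqrt T)$. Each expert must receive a $\Theta(K/M)$ share of the tokens, and the loss changes caused by rerouting must have a finite sum.

This leaves open whether training can converge while routes keep changing, whether the factor $M/K$ is necessary, and whether $T^{-1/2}$ is the right rate. Our contributions are as follows. All upper bounds assume fixed-route smoothness, bounded route changes and bounded gradient noise (Assumptions 1–3).

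- **A faster rate for hard routing.** For analytic score distributions (Assumption 4), our algorithm attains $\tilde O((\Lambda NK)^2T^{-2/3})$ for the true gradient of the hard top-$K$ loss. No condition is placed on expert loads or on the trajectory.

- **Exponentially small routing bias.** Under the same assumption, a signed combination of $q$ noisy gates approximates the hard loss with error exponentially small in $q$. The variance of its gradient estimator grows only polynomially in $q$ and $\log M$. This is the main technical step.

- **Arbitrary data.** Without Assumption 4, a noisy top-$K$ gate at temperature $\tau\le1$ is trained at rate $O(NK\tau^{-2}T^{-2/3})$. For hard gates, we bound the quantity studied in (RCMT, 2026) by a $T^{-2/3}$ term plus a multiple of the average fraction of near-tied tokens.

- **A lower bound.** For $M\ge2K$ and large $T$, every method that queries derivatives on $T$ fresh tokens has worst-case error $\Omega((NK/T)^{2/3})$. In the class considered, the best $K\le M/2$ under a large computational budget is therefore at most $N^2$ times logarithmic factors.

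These guarantees concern our algorithm, and we make no convergence claim for plain backpropagation.

## 2. Related Works

(Chen et al., 2022) analyzes one MoE layer on clustered data, and (RCMT, 2026) gives the deep-model bound that we improve. Among later results, (Fu et al., 2026) bounds expert convergence under a frozen router and strong convexity, while (Teng et al., 2026) proves stationarity for a regularized robust objective. (Rastegar, 2026) shows that soft and hard top-1 losses differ by a power of the temperature under a margin condition. For general programs with conditionals, (Lee et al., 2018) identifies the boundary term that backpropagation omits. The closest algorithmic work, (Wagner et al., 2024), reaches stationary points of an unsmoothed objective by gradually reducing the smoothing. Its guarantee is asymptotic. We know of no earlier $T^{-2/3}$ guarantee for a hard-routed loss with trainable gates.

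Several ingredients are borrowed. Score-function gradients (Williams, 1992) have been applied to sampled rankings (Gadetsky et al., 2020) and to MoE (Kool et al., 2021). We use the greedy baseline of (Rennie et al., 2017) and a surrogate in the style of (Foerster et al., 2018). The update is Hessian-corrected momentum (Shen et al., 2019; Arjevani et al., 2020; Tran & Cutkosky, 2022), and its analysis is standard. Richardson extrapolation has been used to reduce smoothing bias (Bach, 2021), and Chebyshev-type nodes appear in zero-noise extrapolation (Krebsbach et al., 2022). Our lower bound adapts the chains of (Carmon et al., 2020; Arjevani et al., 2023), moving all of their randomness into the router.

## 3. Problem Formulation

### 3.1. Forward Computation Workflow of MoE

Let $w\in\mathbb R^d$ collect all parameters, and let $1\le K<M$. A token $x\sim\mathcal D$ includes its context and label. A *route* is a tuple $A=(A_1,\dots,A_N)$ of $K$-subsets of $\{1,\dots,M\}$.

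**(1) Fixed routes.** Along $A$, layer $n$ computes scores $g_{n,m}(w,x,A)$, which depend on $A$ only through $A_1,\dots,A_{n-1}$. It averages the experts in $A_n$ with the softmax weights $\pi_{n,m}$ of their scores. We write $f(w,x,A)$ for the final loss and $g(w,x,A)\in\mathbb R^{NM}$ for all the scores. Our analysis uses the model only through $f$ and $g$.

**(2) Hard routing.** The route $A^0=A^0(w,x)$ takes the $K$ largest scores in each successive layer, breaking ties by index. The objective and the mean backpropagated gradient are

$$F(w)=\mathbb E f(w,x,A^0),\qquad \bar\nabla F(w)=\mathbb E\,\nabla f(w,x,A^0).$$

Derivatives of $f$ and $g$ are always taken in $w$ with the route fixed.

**(3) Noisy routing.** For $b\in\mathbb R^{NM}$, let $F(w,b)$ be the expected loss when experts are selected by $g+b$, with $f$ unchanged. Put $F_\tau(w)=\mathbb E_ZF(w,\tau Z)$, where $Z$ has i.i.d. standard Gumbel entries. By the Gumbel top-$K$ identity (Kool et al., 2019), each layer then draws $K$ experts without replacement, with probabilities proportional to $\exp(g_{n,m}/\tau)$. Let $P_\tau(\vec A\mid w,x)$ be the probability of the ordered list $\vec A$ of all $NK$ draws.

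### 3.2. Extrapolated SGD for Training MoE

A *schedule* consists of temperatures $\tau_1,\dots,\tau_q>0$ and real weights $c_j$ with $\sum_jc_j=1$. Define

$$\Phi=\sum_jc_jF_{\tau_j},\qquad C=\sum_j|c_j|,\qquad \kappa=\frac{\sqrt{NK}}{\min_j\tau_j}.$$

To form a *surrogate at $w$*, draw a token $x$, an index $j$ with probability $|c_j|/C$, and $\vec A\sim P_{\tau_j}(\cdot\mid w,x)$. With $A^0=A^0(w,x)$, set

$$\ell(u)=f(u,x,A^0)+C\operatorname{sgn}(c_j)\frac{P_{\tau_j}(\vec A\mid u,x)}{P_{\tau_j}(\vec A\mid w,x)}\big[f(u,x,A)-f(u,x,A^0)\big].\tag{1}$$

This takes two sparse forward passes. A gradient or Hessian-vector product of $\ell$ costs a constant multiple of that (Pearlmutter, 1994).

**Algorithm 1.** The inputs are $w^0$, $T$, a batch size $B$, a step size $\eta$, a parameter $\alpha\in(0,1]$ and a schedule. Every surrogate uses fresh randomness.

1. Let $\mathbf d^0$ be the average of $\nabla\ell(w^0)$ over $\lceil B/\alpha\rceil$ surrogates at $w^0$.
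2. For $t=0,\dots,T-2$:
   - Set $w^{t+1}=w^t-\eta\mathbf d^t$.
   - Let $\mathbf g$ be the average of $\nabla\ell(w^{t+1})$ over $B$ surrogates at $w^{t+1}$.
   - Let $\mathbf h$ be the average of $B$ independent copies of $\nabla^2\ell(\tilde w)(w^{t+1}-w^t)$, where $\tilde w$ is uniform on $[w^t,w^{t+1}]$ and $\ell$ is a surrogate at $\tilde w$.
   - Set $\mathbf d^{t+1}=(1-\alpha)(\mathbf d^t+\mathbf h)+\alpha\mathbf g$.
3. Output a uniformly chosen iterate.

## 4. Convergence Analysis

### 4.1. Motivations

The analysis of (RCMT, 2026) bounds dense softmax weights by $\delta^t/M$ and then uses $\sum_t\delta^t<\infty$. Since these weights sum to one, a bound on all of them forces $\delta^t\ge1$. If the bound is imposed only on discarded weights, it assumes that the gates saturate during training.

Some hypothesis about ties is unavoidable. Take one token, $N=K=1$, $M=2$, scores $(w,-w)$ and losses $\sqrt{1+(w\pm1)^2}$. Then $|\bar\nabla F|\ge1/\sqrt2$ everywhere. Our main result places this hypothesis on the model and data, where it can be checked before training. Table 1 compares the results.

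**Table 1.** Bounds on the average squared gradient norm.

| Result | Gradient | Additional hypothesis | Bound |
|---|---|---|---|
| (RCMT, 2026) | $\bar\nabla F$ | Balanced loads, summable discrepancy | $O((1+M/K)T^{-1/2})$ |
| Corollary 1 | $\nabla F$ | Analytic score distribution | $\tilde O((\Lambda NK)^2T^{-2/3})$ |
| Corollary 2(a) | $\nabla F_\tau$ | None | $O(NK\tau^{-2}T^{-2/3})$ |
| Corollary 2(b) | $\bar\nabla F$ | Summable fraction of gaps below $\gamma$ | $\tilde O(NK\gamma^{-2}T^{-2/3})$ |

### 4.2. Convergence Rate under Sparse Routing

Unmarked norms are Euclidean or operator norms, and $\|Y\|_{\mathcal D}=(\mathbb EY(x)^2)^{1/2}$. The symbol $\lesssim$ hides absolute constants. The assumptions hold for all $w$ and all routes.

**Assumption 1.** $F$ is finite, $F\ge F_{\inf}$, and $|f(w,x,A)-f(w,x,A')|\le J(x)$.

**Assumption 2.** The functions $f$ and $g$ are $C^2$ in $w$, with

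$$\|\nabla^2f\|\le L(x),\qquad\|\nabla g_{n,m}\|\le G(x),\qquad\|\nabla^2g_{n,m}\|\le H(x).$$

The *moment constants* $\mathbb EJ$, $\mathbb E[JL]$, $\|L\|_{\mathcal D}$, $\|JG\|_{\mathcal D}$, $\|JH\|_{\mathcal D}$ and $\|JG^2\|_{\mathcal D}$ are finite.

**Assumption 3.** $\mathbb E\|\nabla f(w,x,A^0)-\bar\nabla F(w)\|^2\le\sigma^2+\beta\|\bar\nabla F(w)\|^2$.

Except for the bounds on the scores, these follow from the Lipschitz, Hessian, noise and bounded-expert conditions of (RCMT, 2026), imposed for all parameters and routes. The translation introduces no factor of $M$ (Appendix A).

For a route $A$, define its cell

$$\mathcal C_A=\Big\{y\in\mathbb R^{NM}:\min_{m\in A_n}y_{n,m}>\max_{m\notin A_n}y_{n,m}\text{ for all }n\Big\}.$$

**Assumption 4 (analytic score distribution).** There are constants $\Lambda\ge1$ and $S$, and an integrable baseline $f_0(w,x)$, with the following property. For each $w$ and $A$, the signed measure

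$$\mathbb E\big[(f(w,x,A)-f_0(w,x))\,\mathbf 1\{g(w,x,A)\in\cdot\,\}\big]$$

has a density $\rho_A$, and there are functions $p_A>0$ such that:

- (a) $|\log p_A(y)-\log p_A(y')|\le\Lambda\|y-y'\|_1$;
- (b) $\sum_A\int_{\mathcal C_A-b}p_A\le1$ for every $b\in\mathbb R^{NM}$;
- (c) $\rho_A$ extends holomorphically to $\{y+iv:\|v\|<1/\Lambda\}$, where $|\rho_A(y+iv)|\le Sp_A(y)$.

Condition (b) is automatic if $p_A$ is the density of $g(w,x,A)$, or if all $p_A$ equal one probability density. Section 5 gives models satisfying all four assumptions.

**Theorem 1.** *Under Assumptions 1–3, let $c_0$ be a sufficiently large absolute constant, and put*

$$U=c_0C\big(\sqrt{\mathbb E[JL]}+\kappa\|JG\|_{\mathcal D}\big),\qquad V^2=2\sigma^2+(2+4\beta)U^2,$$

$$\mathcal L=c_0C\big(\|L\|_{\mathcal D}+\kappa\|JH\|_{\mathcal D}+\kappa^2\|JG^2\|_{\mathcal D}\big).$$

*For a surrogate at $w$, the derivatives $\nabla\ell(w)$ and $\nabla^2\ell(w)$ are unbiased for $\nabla\Phi(w)$ and $\nabla^2\Phi(w)$. Moreover, for every $v$,*

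$$\mathbb E\|\nabla\ell(w)-\nabla\Phi(w)\|^2\le V^2+4\beta\|\nabla\Phi(w)\|^2,\qquad\mathbb E\|\nabla^2\ell(w)v\|^2\le\mathcal L^2\|v\|^2,\tag{2}$$

$$\|\nabla\Phi(w)-\bar\nabla F(w)\|^2\le U^2\,\mathbb P(A\ne A^0).\tag{3}$$

*In particular, $\nabla\Phi$ is $\mathcal L$-Lipschitz.*

*Proof.* See Appendix A.

**Remark 1.** The constants count the $NK$ selections, regardless of how many experts compete for each. They grow as the temperature falls, so simply cooling one noisy gate would cost a power of $T$ in our bound.

We instead extrapolate to temperature zero. The *Chebyshev schedule* of order $q\ge1$ is

$$\tau_j=\frac{\sin^2\big((2j-1)\pi/(4q)\big)}{120\Lambda\sqrt{NK+q}\,\big(q+\log(2NM)\big)},\qquad c_j=\prod_{i\ne j}\frac{\tau_i}{\tau_i-\tau_j}.\tag{4}$$

Lagrange interpolation gives $\sum_jc_jp(\tau_j)=p(0)$ for polynomials $p$ of degree below $q$. The Lebesgue constant of $q$ Chebyshev nodes is at most $1+\frac2\pi\log q$ (Rivlin, 1990). Hence

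$$C\le1+\log q,\qquad\kappa\le480\Lambda q^2\sqrt{NK(NK+q)}\,\big(q+\log(2NM)\big).\tag{5}$$

**Theorem 2.** *Under Assumptions 1–4, $F$ is continuously differentiable. For the schedule (4) and every $w$,*

$$|\Phi(w)-F(w)|\le12CSe^{-q},\qquad\|\nabla\Phi(w)-\nabla F(w)\|^2\lesssim q^2S\mathcal Le^{-q}.$$

*Proof.* See Appendix B.

**Remark 2.** The noise perturbs all $NM$ scores. The proof absorbs it by moving only the selected scores and those just below the threshold. Outside a set of exponentially small weight, there are $O(NK+q)$ such scores. This is why no power of $M$ appears.

**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $\Delta=F(w^0)-F_{\inf}+2C\,\mathbb EJ$. Run Algorithm 1 with*

$$\alpha=\min\Big\{1,\frac B{8\beta},\max\Big\{\frac1T,\Big(\frac{\mathcal L\Delta\sqrt B}{V^2T}\Big)^{2/3}\Big\}\Big\},\qquad\eta=\frac{\min\{1,\sqrt{\alpha B}\}}{2\mathcal L}.$$

*Here $B/0=\infty$, and $\mathcal L,V,\Delta$ may be replaced by positive upper bounds. For every schedule,*

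$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(w^t)\|^2\lesssim\mathcal B_T:=\Big(\frac{\mathcal L\Delta V}{BT}\Big)^{2/3}+\frac{(1+\beta)\mathcal L\Delta}T+\frac{V^2}{BT}.\tag{6}$$

*If Assumption 4 also holds and the schedule is (4), then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\lesssim\mathcal B_T+q^2S\mathcal Le^{-q}.\tag{7}$$

*Proof.* See Appendix C.

In the corollaries, $O$ hides dependence on $\sigma$, $\beta$, $S$, $F(w^0)-F_{\inf}$ and the moment constants. The symbol $\tilde O$ also hides powers of $\log(NMT)$. We take $1\le B\le\sqrt T$.

**Corollary 1.** *Under Assumptions 1–4, the schedule (4) with $q=\lceil\log(e+ST)\rceil$ gives*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2=\tilde O\Big(\frac{(\Lambda NK)^2}{(BT)^{2/3}}\Big).$$

*Proof.* See Appendix D.

**Remark 3.** The last term of (7) replaces the routing-induced discrepancy of (RCMT, 2026). The algorithm controls it through $q$, even if tokens are rerouted at every step.

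Let $\delta_\gamma(w)$ be the probability that, along the hard route, some layer has a gap below $\gamma$ between its $K$-th and $(K+1)$-th scores.

**Corollary 2.** *Suppose only Assumptions 1–3, so that $\mathcal D$ may be a finite dataset. Use one temperature $\tau$.*

*(a) For $\tau\le1$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_\tau(w^t)\|^2=O\big(NK\tau^{-2}(BT)^{-2/3}\big).$$

*(b) For $0<\gamma\le1$ and $\tau=\gamma/\log(eNKMT)$,*
$$\frac1T\sum_{t<T}\mathbb E\|\bar\nabla F(w^t)\|^2=\tilde O\Big(\frac{NK}{\gamma^2}\Big[(BT)^{-2/3}+\frac1T\sum_{t<T}\mathbb E\delta_\gamma(w^t)\Big]\Big).$$

*Proof.* See Appendix D.

**Remark 4.** Part (b) uses the data model and convergence criterion of (RCMT, 2026). When $\sum_t\mathbb E\delta_\gamma(w^t)$ is bounded, it gives exponent $2/3$ without load balance.

### 4.3. Performance-Cost Trade-off

Let $\mathcal P(N,M,K)$ be the class of instances $(f,g,\mathcal D)$, in any parameter dimension, that satisfy Assumptions 1–4 with the following constants:

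- $\sigma=\beta=0$ and $\Lambda=\sqrt{2\log(2NM)}$;
- $S$, $F(0)-F_{\inf}$ and all moment constants are at most $1$.

A *local method* receives $T$ independent tokens in sequence. For each token, it simultaneously chooses a prescribed finite number of parameter vectors. At those vectors it observes the values and all derivatives of $f$ and $g$ for that token, along every route. It may be randomized and may output any $\hat w$. Algorithm 1 is a local method.

**Theorem 4.** *There are absolute constants $c_1,C_1>0$ such that the following holds whenever $M\ge2K$ and $T\ge C_1(NM)^4$. For every local method using $T$ tokens, some instance in $\mathcal P(N,M,K)$ satisfies*

$$\mathbb E\|\nabla F(\hat w)\|^2\ge c_1(NK/T)^{2/3}.$$

*The same statement holds for the noisy loss $F_1$ when Assumption 4 is dropped from the class.*

*Proof.* See Appendix E.

**Remark 5.** The exponents of $T$ in Corollaries 1 and 2(a) are thus optimal under our moment assumptions. Since $\sigma=0$, the backpropagated gradient has no noise, and the difficulty comes from routing.

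Following (RCMT, 2026), charge $r_0(K)=r_s+Nr_g+KNr_e$ FLOPs per token, where $r_s$, $r_g$ and $r_e$ are the costs of the shared components, one gate and one expert. This ignores constant factors and the per-iteration parameter update. Let $\mathcal E_K(R)$ be the minimax value of $\mathbb E\|\nabla F(\hat w)\|^2$ over $\mathcal P(N,M,K)$ for local methods using $\lfloor R/r_0(K)\rfloor$ tokens.

**Corollary 3.** *If $K\le M/2$ and $\lfloor R/r_0(K)\rfloor\ge C_1(NM)^4$, then*

$$(NK)^{2/3}\Big(\frac{r_0(K)}R\Big)^{2/3}\lesssim\mathcal E_K(R)\le\tilde O\Big((NK)^2\Big(\frac{r_0(K)}R\Big)^{2/3}\Big).$$

*Any such $K$ with $\mathcal E_K(R)\le\mathcal E_1(R)$ satisfies $K\le N^2\operatorname{polylog}(NMR/r_0(1))$.*

*Proof.* See Appendix D.

**Remark 6.** (RCMT, 2026) leaves the scaling of the best $K$ with $M$ to future work. In this class and budget range, it is at most polylogarithmic in $M$ and the budget. This is a worst-case statement about stationarity. A larger $K$ may still lower the attainable loss of a particular model.

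## 5. Examples

In place of experiments, we verify the assumptions for two models. In both, the weight matrices are $C^2$ functions of $w$ whose first two derivatives along unit directions have operator norm at most $1$. The proofs are in Appendix F.

**Example 1 (one layer, smoothed data).** Let $x=x_0+\xi$, where $\xi$ is an independent standard Gaussian vector. The point $x_0$ has a finite fourth moment and a label in $[-1,1]$. Use scores $W_gx$ with $W_gW_g^\top\succeq I$, experts $\tanh\langle a_m,x\rangle$ with $\|a_m\|\le1$, and squared loss. Assumption 4 holds with $\Lambda=\sqrt{2\log(2M)}$ and $S\lesssim1$. Assumptions 1–3 hold with constants depending only on $\mathbb E\|x\|^4$, which grows with the token dimension.

**Example 2 (any depth).** A token contains a state $h_0$ and a label, both in $[-1,1]^{d_0}$, and independent standard Gaussian features $z_1,\dots,z_N\in\mathbb R^M$. Let

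$$g_n=z_n+W_nh_{n-1},\qquad h_n=\sum_{m\in A_n}\pi_{n,m}\tanh(W_{n,m}h_{n-1}),$$

where all matrices have norm at most $1$, and apply squared loss to $h_N$. Assumptions 1–4 hold with $\Lambda=O_{N,d_0}(\sqrt{\log M})$, and all other constants depend only on $N$ and $d_0$. At fixed depth and width, Corollary 1 therefore gives $K^2T^{-2/3}\operatorname{polylog}(MT)$, with no hidden dependence on $M$.

## 6. Conclusion

For analytic score distributions, hard top-$K$ models can be trained at rate $T^{-2/3}$ up to logarithms, without load balance or summable rerouting. The exponent is optimal for local methods, and the explicit factor $M/K$ is gone.

Assumption 4 is a real restriction. It is meant for continuous tokens with at least $NM$ degrees of freedom and for gates that cannot degenerate, and its constants may depend on $M$ in other architectures. Finite datasets are covered by Corollary 2 only. The gap between $(NK)^{2/3}$ and $(NK)^2$ remains open, and we have not tested the algorithm empirically.

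## A. Proof of Theorem 1

We use Landau's inequality: if $|D|\le a$ on $\mathbb R^d$ and $\nabla D$ is $l$-Lipschitz, then

$$\|\nabla D\|^2\le2al.\tag{8}$$

Indeed, comparing $D(w+te)$ and $D(w-te)$ for a unit vector $e$ gives $\langle\nabla D(w),e\rangle\le a/t+lt/2$. Optimizing over $t>0$ gives (8).

**Moments of the routing derivatives.** Fix $x$ and $\tau=\tau_j$, and let $s=\nabla\log P_\tau(\vec A\mid w,x)$. Let $g^{(i)}$ be the score of the expert chosen in draw $i$. Write $\mathbb E_i$ and $\operatorname{Cov}_i$ for moments conditional on the earlier draws. Differentiating each softmax factor gives

$$s=\frac1\tau\sum_{i=1}^{NK}\big(\nabla g^{(i)}-\mathbb E_i\nabla g^{(i)}\big),$$

$$\nabla s=\frac1\tau\sum_i\big(\nabla^2g^{(i)}-\mathbb E_i\nabla^2g^{(i)}\big)-\frac1{\tau^2}\sum_i\operatorname{Cov}_i(\nabla g^{(i)}).$$

The centered sums are martingales. If $X$ is centered and $\|X\|\le b$, expansion gives $\mathbb E\|y+X\|^4\le\|y\|^4+8b^2\|y\|^2+3b^4$. Iterating this with $b=2G/\tau$, and using orthogonality of increments, yields

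$$\mathbb E\|s\|^2\le\kappa^2G^2,\qquad\mathbb E\|s\|^4\lesssim\kappa^4G^4,\qquad\mathbb E\|(\nabla s)v\|^2\le2\kappa^2H^2+2\kappa^4G^4\tag{9}$$

for every unit vector $v$.

**Derivatives of the surrogate.** Let $D(u)=f(u,x,A)-f(u,x,A^0)$, with both routes fixed. Then $|D|\le J$ and $\|\nabla^2D\|\le2L$, so (8) gives $\|\nabla D\|\le2\sqrt{JL}$. At $u=w$,

$$\nabla\ell=\nabla f(w,x,A^0)+\Xi,\qquad\Xi=\pm C(\nabla D+Ds),$$

$$\nabla^2\ell=\nabla^2f(w,x,A^0)\pm C\big(\nabla^2D+s\nabla D^\top+\nabla D\,s^\top+D(ss^\top+\nabla s)\big).$$

Since $C\ge1$, we have $\|\nabla^2\ell\,v\|\le C(5L+3J\|s\|^2+J\|(\nabla s)v\|)$. Now (9) gives the second bound in (2), and also $\mathbb E\|\Xi\|^2\le U^2$.

For each $x$ and all $u$,

$$\mathbb E[\ell(u)\mid x]=\sum_jc_j\sum_{\vec A}P_{\tau_j}(\vec A\mid u,x)f(u,x,A).$$

This finite sum is $C^2$ and does not depend on the base point $w$. The preceding estimates bound its Hessian, uniformly in $u$, by an integrable function of $x$. Its value and gradient are integrable too. We may therefore differentiate twice under the expectation over $x$, which proves unbiasedness.

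Since $\Xi=0$ when $A=A^0$, Cauchy–Schwarz gives (3). The variance of $\nabla\ell$ is at most $2\sigma^2+2\beta\|\bar\nabla F\|^2+2U^2$. By (3), $\|\bar\nabla F\|^2\le2\|\nabla\Phi\|^2+2U^2$, which proves the first bound in (2). ∎

**Relation to the assumptions of (RCMT, 2026).** We use that paper's constants $\xi,\xi',l_1,l_2,l_3$. Changing one layer at a time gives $J=2N\xi\xi'$. Only $NK$ experts are active, so one may take $L=l_1+\sqrt{NK}\,l_2+NKl_3$.

For $i\le K$, let $A^{(i)}$ replace the $i$-th selected expert of every layer by an unselected one. The loss along $A^{(i)}$ does not depend on the removed experts. Applying (8) to $f(\cdot,x,A)-f(\cdot,x,A^{(i)})$ bounds their squared gradient norm along $A$ by $4JL$. The whole expert gradient thus has squared norm at most $4KJL$. Hence that paper's noise condition on the non-expert parameters implies Assumption 3, with $\sigma^2$ increased by $4KJL$.

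## B. Proof of Theorem 2

Fix $w$, and put $\nu=NK$ and $h=1/(4\Lambda)$. Apart from ties, selection with bias $b$ produces $A$ exactly when $g(w,x,A)+b\in\mathcal C_A$. Ties form a Lebesgue null set, so

$$\mathcal F(b):=F(w,b)-\mathbb Ef_0(w,x)=\sum_A\int_{\mathcal C_A-b}\rho_A.$$

Assumption 4(b,c) gives $|\mathcal F(b)|\le S$ for all real $b$.

**Step 1: a sparse change of variables.** For $y\in\mathcal C_A$, let $\theta_n=\min_{m\in A_n}y_{n,m}$ and

$$\chi_{n,m}(y)=\begin{cases}1,&m\in A_n,\\ \big(1-(\theta_n-y_{n,m})/h\big)_+,&m\notin A_n.\end{cases}$$

Let $\mathcal W(y)$ be the set of unselected coordinates with $\chi>0$, and let $\omega=|\mathcal W|$. Then $\chi$ has $\nu+\omega$ nonzero entries.

For real $b$ with $\|b\|_\infty<h$, consider $y\mapsto y-b\odot\chi(y)$, where $\odot$ is the entrywise product. This map translates the selected coordinates. With those fixed, it sends each unselected coordinate increasingly from $(-\infty,\theta_n)$ onto $(-\infty,\theta_n-b_{n,m})$. The slope is $1-b_{n,m}/h$ on $(\theta_n-h,\theta_n)$ and $1$ elsewhere. It is therefore a bijection from $\mathcal C_A$ onto $\mathcal C_A-b$. By Fubini's theorem,

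$$\int_{\mathcal C_A-b}\psi=\int_{\mathcal C_A}\psi(y-b\odot\chi)\prod_{i\in\mathcal W}(1-b_i/h)\,dy\tag{10}$$

for every nonnegative or integrable $\psi$.

**Step 2: few coordinates move.** Let $\mu$ have density $p_A$ on each $\mathcal C_A$. Apply (10) to $p_A$ with every $b_i=-h/2$, and sum over $A$. Assumption 4(a,b) gives

$$1\ge\int e^{-(\nu+\omega)/8}(3/2)^\omega\,d\mu.$$

Since $\log(3/2)-1/8>1/4$,

$$\int e^{\omega/4}\,d\mu\le e^{\nu/8}.\tag{11}$$

**Step 3: a holomorphic approximation.** Put $\omega_0=2\nu+8q$ and $r=h/(10\sqrt{\nu+q})$. For complex $b$ with $\|b\|_\infty<r$, define

$$\tilde{\mathcal F}(b)=\sum_A\int_{\mathcal C_A\cap\{\omega\le\omega_0\}}\rho_A(y-b\odot\chi)\prod_{i\in\mathcal W}(1-b_i/h)\,dy.$$

Write $b=a+iv$. On the domain of integration, $\|v\odot\chi\|\le r\sqrt{8(\nu+q)}<1/\Lambda$. The integrand is thus holomorphic in $b$ and dominated by a constant multiple of $p_A(y)$. Hence $\tilde{\mathcal F}$ is holomorphic.

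Because $r\le h/10$, we have $|1-b_i/h|\le(1-a_i/h)e^{r^2/h^2}$. Also $e^{\omega_0r^2/h^2}\le2$. Assumption 4(c), then (10) for the real vector $a$, and then Assumption 4(b) give

$$|\tilde{\mathcal F}(b)|\le2S\sum_A\int_{\mathcal C_A}p_A(y-a\odot\chi)\prod_{i\in\mathcal W}(1-a_i/h)\,dy\le2S.$$

For real $b$, the integrand of (10) with $\psi=\rho_A$ is at most

$$Sp_A(y)e^{\Lambda r(\nu+\omega)+r\omega/h}\le Sp_A(y)e^{\nu/40+\omega/8}$$

in absolute value. By (11),

$$|\mathcal F(b)-\tilde{\mathcal F}(b)|\le Se^{\nu/40-\omega_0/8+\nu/8}\le Se^{-q}.$$

Let $\Pi$ be the Taylor polynomial of $\tilde{\mathcal F}$ at $0$ of degree $q-1$. Cauchy's estimate along complex lines bounds the homogeneous term of degree $i$ by $2S(\|b\|_\infty/r)^i$. Consequently,

$$|\mathcal F(b)-\Pi(b)|\le5Se^{-q}\qquad\text{for real }b\text{ with }\|b\|_\infty\le r/e.\tag{12}$$

**Step 4: extrapolation.** Since $\sum_jc_j=1$,

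$$\Phi(w)-F(w)=\mathbb E_Z\Big[\sum_jc_j\mathcal F(\tau_jZ)-\mathcal F(0)\Big].$$

A standard Gumbel variable exceeds $t\ge0$ in absolute value with probability at most $2e^{-t}$. Thus $\|Z\|_\infty\le q+\log(2NM)$ except with probability $e^{-q}$.

On this event, $\|\tau_jZ\|_\infty\le r/3$ for all $j$. The schedule extrapolates the polynomial $\tau\mapsto\Pi(\tau Z)$ exactly, so (12) bounds the bracket in absolute value by $5(C+1)Se^{-q}$. Off this event, the bound is $(C+1)S$. Therefore $|\Phi-F|\le12CSe^{-q}$, uniformly in $w$.

**Step 5: gradients.** Use a subscript $i$ for the schedule of order $i$. For $i\ge q$, (4) and (5) give $1\le C_i\le i$ and $\kappa_i\lesssim(i/q)^{7/2}\kappa_q$. Hence $\mathcal L_i\lesssim i(i/q)^7\mathcal L_q$. Apply (8) to $\Phi_{i+1}-\Phi_i$, using Step 4 and Theorem 1:

$$\sup_w\|\nabla\Phi_{i+1}-\nabla\Phi_i\|\lesssim q\,(i/q)^{9/2}\sqrt{S\mathcal L_q}\,e^{-i/2}.$$

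Since $i/q\le1+(i-q)$, the sum over $i\ge q$ is $\lesssim q\sqrt{S\mathcal L_q}\,e^{-q/2}$. Thus the gradients converge uniformly while $\Phi_i\to F$. It follows that $F$ is $C^1$ and satisfies the stated bound. ∎

## C. Proof of Theorem 3

We have $|\Phi-F|\le C\,\mathbb EJ$, so $\Phi(w^0)-\inf\Phi\le\Delta$. Put

$$a_t=\mathbb E\|\nabla\Phi(w^t)\|^2,\qquad m_t=\mathbb E\|\mathbf d^t\|^2,\qquad\varepsilon_t=\mathbb E\|\mathbf d^t-\nabla\Phi(w^t)\|^2.$$

These are finite by (2) and induction. Smoothness gives $a_0\le2\mathcal L\Delta$, and hence $\varepsilon_0\le\alpha(V^2+8\beta\mathcal L\Delta)/B$.

Given the past, $\mathbf g$ and $\mathbf h$ are independent. Their means are $\nabla\Phi(w^{t+1})$ and $\nabla\Phi(w^{t+1})-\nabla\Phi(w^t)$. Using (2) and $\eta^2\mathcal L^2/B\le\alpha/4$,

$$\varepsilon_{t+1}\le(1-\alpha)\varepsilon_t+\frac\alpha4m_t+\frac{\alpha^2}B(V^2+4\beta a_{t+1}).$$

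Sum this inequality and use $8\alpha\beta\le B$:

$$\sum_{t<T}\varepsilon_t\le\frac{(1+\alpha T)V^2+8\beta\mathcal L\Delta}B+\frac14\sum_{t<T}m_t+\frac12\sum_{t<T}a_t.$$

Define $w^T=w^{T-1}-\eta\mathbf d^{T-1}$. Smoothness and $\eta\mathcal L\le1/2$ give

$$\mathbb E\Phi(w^{t+1})\le\mathbb E\Phi(w^t)-\frac\eta2\Big(a_t-\varepsilon_t+\frac{m_t}2\Big).$$

Telescoping and substituting the bound on $\sum_t\varepsilon_t$ yields

$$\frac1T\sum_{t<T}a_t\le\frac{4\Delta}{\eta T}+\frac{2\alpha V^2}B+\frac{2V^2+16\beta\mathcal L\Delta}{BT}.$$

Let $\alpha_*=(\mathcal L\Delta\sqrt B/(V^2T))^{2/3}$. Our choices satisfy

$$\alpha\le\alpha_*+\frac1T,\qquad\frac1\eta\lesssim\mathcal L\Big(1+\sqrt\beta+\frac1{\sqrt{\alpha_*B}}\Big).$$

Both $\alpha_*V^2/B$ and $\mathcal L\Delta/(T\sqrt{\alpha_*B})$ equal $(\mathcal L\Delta V/(BT))^{2/3}$. This proves (6), and (7) follows from Theorem 2. ∎

## D. Proofs of Corollaries 1–3

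In each case $\kappa\ge1$, so $V=O(C\kappa)$, $\mathcal L=O(C\kappa^2)$ and $\Delta=O(C)$. For $B\le\sqrt T$, we have $T^{-1}\le(BT)^{-2/3}$. Thus $\mathcal B_T=O(C^2\kappa^2(BT)^{-2/3})$.

**Corollary 1.** By (5), $C=\tilde O(1)$ and $\kappa=\tilde O(\Lambda NK)$. Also $Se^{-q}\le1/T$. Substitute into (7). ∎

**Corollary 2.** With one temperature, $C=1$ and $\Phi=F_\tau$, so (6) gives (a).

For (b), fix a token whose gaps are all at least $\gamma$. At the first layer where $A$ differs from $A^0$, both routes see the same scores. Hence $Z_{n,m}-Z_{n,m'}\ge\gamma/\tau$ for some $m\notin A_n^0$ and $m'\in A_n^0$. A difference of independent Gumbel variables is logistic, so each such event has probability at most $e^{-\gamma/\tau}$. There are at most $NKM$ of them. Therefore $\mathbb P(A\ne A^0)\le\delta_\gamma(w)+1/T$. Combine (3) with (a). ∎

**Corollary 3.** The lower bound is Theorem 4. For $B=1$ and $\beta=0$, Algorithm 1 uses at most $3T$ tokens, so Corollary 1 with $w^0=0$ gives the upper bound. Since $r_0(K)\ge r_0(1)$, the inequality $\mathcal E_K\le\mathcal E_1$ implies $(NK)^{2/3}\le N^2\operatorname{polylog}(NMR/r_0(1))$. Solving for $K$ finishes the proof. ∎

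## E. Proof of Theorem 4

**A Gaussian envelope.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^{NM}$, and put $\Lambda_0=\sqrt{2\log(2NM)}$. In each coordinate, replace $t^2/2$ by $\Lambda_0|t|-\Lambda_0^2/2$ for $|t|>\Lambda_0$, and normalize to obtain a density $\hat\varphi$. The replacement only increases the unnormalized density, and each normalizer is at most $\sqrt{2\pi}(1+1/(NM))$. Hence

$$\varphi\le e\hat\varphi,\qquad\log\hat\varphi\text{ is }\Lambda_0\text{-Lipschitz in }\ell_1,\qquad|\varphi(y+iv)|=\varphi(y)e^{\|v\|^2/2}.\tag{13}$$

**Step 1: the chain.** Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\varsigma(t)=1/(1+e^{-t})$. For $\xi\in\mathbb R^I$, with $\xi_0=1$, define

$$Q=-\sum_{i=1}^I\Psi(\xi_{i-1})\varsigma(\xi_i),\qquad\Theta_i=1-\Psi\Big(\sum_{l\ge i}\Psi(2\xi_l)^2\Big),$$

$$Q_1=-\sum_{i=1}^I\Theta_i\Psi(\xi_{i-1})\varsigma(\xi_i),\qquad Q_0=Q-Q_1.$$

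We have $|Q|\le I$ and $\|\nabla Q\|\lesssim\sqrt I$. The Hessian is tridiagonal, so $\|\nabla^2Q\|\lesssim1$.

The inner sum in $\Theta_i$ has a bounded diagonal Hessian, and its gradient is bounded wherever the sum is at most $1$. Thus the first two derivatives of $\Theta_i$ are bounded by absolute constants. Term $i$ of $Q_1$ vanishes with its derivatives unless $\xi_{i-1}>1/2$ and $\xi_l<1/2$ for all $l\ge i$. At most one $i$ qualifies, so $|Q_1|\le1$ and $\|\nabla Q_1\|,\|\nabla^2Q_1\|\lesssim1$. The definitions also give the following property.

> (Z) On $\{\xi_l<1/4\text{ for all }l>j\}$, the function $Q_0$ depends only on $\xi_1,\dots,\xi_j$, and $Q_1$ only on $\xi_1,\dots,\xi_{j+1}$.

Take orthonormal $o_1,\dots,o_I\in\mathbb R^d$. Let $\lambda=1/40$ and $\varrho=C_2\sqrt I$, with $C_2$ a large absolute constant. Set

$$t(w)=\sqrt{1+\|w\|^2/\varrho^2},\qquad\xi_i(w)=\frac{\langle o_i,w\rangle}{t(w)},\qquad\Gamma(w)=Q(\xi(w))+\frac\lambda2\|w\|^2.$$

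The map $w\mapsto w/t(w)$ has norm at most $\varrho$, derivative of norm at most $1$, and second derivative of norm $\lesssim1/\varrho$. Hence $Q_0\circ\xi$ and $Q_1\circ\xi$ have Hessians of norm $\lesssim1$. We claim that

$$\xi_I(w)<1\ \Longrightarrow\ \|\nabla\Gamma(w)\|\ge\lambda/2.\tag{14}$$

If $\|w\|\ge\varrho/2$, the term $\lambda w$ dominates for large $C_2$. Otherwise $1\le t\le9/8$. Let $j$ be the first index with $\xi_j<1$. Then $\partial_jQ\le-\varsigma'(\xi_j)$, and

$$\langle o_j,\nabla\Gamma\rangle=\frac{\partial_jQ}t+\xi_j\Big(\lambda t-\frac{\langle\xi,\nabla Q\rangle}{t\varrho^2}\Big).$$

For large $C_2$, the parenthesis lies in $[\lambda/2,2\lambda]$. If $\xi_j\le-1$, the expression is at most $-\lambda/2$. If $|\xi_j|<1$, then $\varsigma'(\xi_j)>0.19$ and the expression is below $-0.1$. This proves (14).

**Step 2: the router amplifies a signal.** Let $\zeta\in\{-1,0,1\}^M$ have $\lfloor M/2\rfloor$ entries of each nonzero sign. Put $X(A)=\sum_n\sum_{m\in A_n}\zeta_m$. Let the $z_{n,m}$ be i.i.d. standard Gaussian, or i.i.d. standard Gumbel. Define $\psi(\theta)=\mathbb E\operatorname{sgn}X(A)$, where $A$ is selected by the scores $z_{n,m}+\theta\zeta_m$.

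Let $s$ be minus the logarithmic derivative of the noise density, so $s(z)=z$ or $s(z)=1-e^{-z}$. In both cases $s$ is increasing, $\mathbb Es=0$, and $\mathbb Es^2=\mathbb Es'=1$. Differentiating the density gives

$$|\psi''|\le2NM,\qquad\psi'(0)=\mathbb E\Big[\operatorname{sgn}X\sum_{n,m}\zeta_ms(z_{n,m})\Big].$$

At $\theta=0$, exchangeability shows that $\mathbb E[s(z_{n,m})\mid A]$ equals a constant $\mu_+$ for selected experts and $\mu_-$ for the others. The $K$ largest values sum to at least the maxima of $K$ disjoint pairs. Hence $\mu_+\ge\mathbb E\max\{s(z),s(z')\}\ge1/2$, and $\mu_-\le0$ because $\mathbb Es=0$. Since $\sum_m\zeta_m=0$,

$$\psi'(0)=(\mu_+-\mu_-)\mathbb E|X|\ge\tfrac12\mathbb E|X|.$$

The sets $A_n$ are independent and uniform, so

$$\mathbb EX^2=NK\,\frac{M-K}{M-1}\,\frac{2\lfloor M/2\rfloor}M\ge\frac{NK}3.$$

The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Applying this layer by layer gives $\mathbb EX^4\le3(NK)^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$, and therefore

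$$\psi'(0)\ge\sqrt{NK}/18.\tag{15}$$

**Step 3: the instance.** For a small absolute constant $c_2$, set

$$\epsilon=\Big(\frac{NK}{4T}\Big)^{1/3},\qquad I=\lceil1/\epsilon\rceil,\qquad p=\frac{\epsilon^2}{NK},\qquad a=\frac{c_2}{NM}.$$

For large $C_1$, we have $\epsilon\le a\le1$. A token is $(\iota,z)$, where $\iota\sim\operatorname{Bernoulli}(p)$ and $z$ is an independent standard Gaussian vector. Define

$$g_{n,m}=z_{n,m}+\iota aQ_1(\xi(w))\zeta_m,\qquad f=f_0(w)+\frac{\iota\epsilon\operatorname{sgn}X(A)}{pa\psi'(0)},$$

where $f_0(w)=\epsilon\big(Q_0(\xi(w))+\frac\lambda2\|w\|^2\big)$. Then $F=f_0+\epsilon\psi(aQ_1)/(a\psi'(0))$, and

$$\nabla F=\epsilon\nabla\Gamma+\epsilon\Big(\frac{\psi'(aQ_1)}{\psi'(0)}-1\Big)\nabla(Q_1\circ\xi).$$

The parenthesis is at most $36c_2$ in absolute value. For small $c_2$, (14) gives

$$\xi_I(w)<1\ \Longrightarrow\ \|\nabla F(w)\|\ge\epsilon\lambda/4.\tag{16}$$

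We now check the constants. The fixed-route gradient is $\nabla f_0$, so $\sigma=\beta=0$. Also $F(0)-\inf F\lesssim\epsilon I\lesssim1$. We may take

$$J=\frac{2\iota\epsilon}{pa\psi'(0)},\qquad L\lesssim\epsilon,\qquad G,H\lesssim a.$$

Then $\mathbb EJ$ and $\mathbb E[JL]$ are $\lesssim\epsilon/a\le1$. By (15), the three norms involving $J$ are $\lesssim\epsilon/(\sqrt p\,\psi'(0))\lesssim1$. Each $\rho_A$ is one common translate of $\varphi$, multiplied by a constant of size $\lesssim\epsilon/a$. Thus (13) gives Assumption 4 with $\Lambda=\Lambda_0$ and $S\lesssim1$. Multiplying $f$ by a small absolute constant puts the instance in $\mathcal P(N,M,K)$.

**Step 4: the last direction stays hidden.** Choose $o_1,\dots,o_I$ uniformly at random. Let $j_k$ count the tokens with $\iota=1$ among the first $k$. Since $\mathbb Ej_T=pT\le I/4$, we have $j_T<I$ with probability at least $3/4$. Condition on such tokens and on the method's random seed.

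Consider a simulated run that answers round $k$ after replacing the functions $\xi_l$, $l>j_k$, by zero. Treat the output as a query in round $T+1$. The simulated queries in round $k$ depend only on $o_1,\dots,o_{j_{k-1}}$. Given these vectors, each later $o_l$ is uniform on the unit sphere of their orthogonal complement. At each such query, therefore,

$$\mathbb E\xi_l^2\le\varrho^2/(d-I)\qquad(l>j_{k-1}).$$

For large $d$, Chebyshev's inequality and a union bound show that all these $\xi_l$ are below $1/4$ with probability at least $3/4$. On that event, (Z) shows that the simulated and true functions agree near every query. By induction the two runs coincide, and $\xi_I(\hat w)<1/4$.

Thus (16) applies with probability at least $1/2$. Some fixed choice of the $o_i$ then has $\mathbb E\|\nabla F(\hat w)\|^2\gtrsim\epsilon^2$, as required.

For $F_1$, remove $z$ from the token and the scores. The gate's Gumbel noise takes its place, and the same argument applies. ∎

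## F. Proofs for the Examples

**Lemma 1.** *Suppose that, for each $w$, the token can be generated from independent $u$ and $z\sim\mathcal N(0,I_{NM})$ so that the following hold for every $u$ and $A$.*

- *The scores $y$ satisfy $y=z+m+W\mathsf h_A(y)$. Here $m$ and $W\in\mathbb R^{NM\times d_1}$ depend only on $(w,u)$, and $\|W\|\le1$.*
- *Block $n$ of $W\mathsf h_A(y)$ depends on $y$ only through earlier blocks.*
- *The function $\mathsf h_A$ and the loss, written as $f_A(y)$, extend holomorphically to $\|\operatorname{Im}y\|<r_1\le1$. There, $\|\mathsf h_A\|\le R_1$ and $|f_A|\le S_1$.*

*Then Assumption 4 holds with $f_0=0$, $\Lambda=\max\{1/r_1,\Lambda_0\}$ and $S=2^{d_1/2}e^{1+(1+R_1)^2}S_1$.*

*Proof.* The map $z\mapsto y$ is triangular with unit Jacobian, so

$$\rho_A(y)=\mathbb E_u\big[f_A(y)\,\varphi(y-m-W\mathsf h_A(y))\big].$$

The integrand is holomorphic and uniformly bounded on the tube. There the argument of $\varphi$ has imaginary part of norm at most $1+R_1$.

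For real $y'$ and $a$, completing the square gives $\|y'-Wa\|^2+\|a\|^2\ge y'^\top(I+WW^\top)^{-1}y'$. Since $\det(I+WW^\top)\le2^{d_1}$,

$$\varphi(y'-Wa)\le2^{d_1/2}e^{\|a\|^2/2}\,\mathbb E_{z'}\varphi(y'-Wz'),\qquad z'\sim\mathcal N(0,I_{d_1}).$$

Apply this with $a=\operatorname{Re}\mathsf h_A$ and use (13). Condition (c) follows with $p_A(y)=\mathbb E_{u,z'}\hat\varphi(y-m-Wz')$. This is one probability density for all routes, which gives (b). Mixtures preserve the log-Lipschitz bound, which gives (a). ∎

We use two facts about softmax on an index set of any size. Its first two derivatives are bounded from $\ell_\infty$ to $\ell_1$ by absolute constants. Also, for $\|v\|_\infty\le1$,

$$\Big|\sum_me^{y_m+iv_m}\Big|\ge\cos(1)\sum_me^{y_m},$$

so softmax is holomorphic there and $\|\pi(y+iv)-\pi(y)\|_1\lesssim\|v\|_\infty$. The function $\tanh$ is holomorphic, bounded and Lipschitz on $|\operatorname{Im}t|\le1$.

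**Example 1.** The chain rule gives $J\le4$, $G,H\le\|x\|$, $L\lesssim1+\|x\|^2$ and $\|\nabla f\|\lesssim\|x\|$. This verifies Assumptions 1–3.

Let $P=W_g^\top(W_gW_g^\top)^{-1}$, so $\|P\|\le1$. Generate $\xi=\xi'+Pz$ from independent $\xi'\sim\mathcal N(0,I-PP^\top)$ and $z\sim\mathcal N(0,I_M)$. Let $u$ consist of $x_0$, its label and $\xi'$. With $m=W_g(x_0+\xi')$, we have $y=m+z$ and $x=x_0+\xi'+P(y-m)$. Lemma 1 applies with no $W$ term, $r_1=1$ and $S_1\lesssim1$. ∎

**Example 2.** All real hidden states lie in $[-1,1]^{d_0}$. By the chain rule and the softmax bounds, their first two derivatives in $w$ are bounded in terms of $N$ and $d_0$ alone. This verifies Assumptions 1–3.

In Lemma 1, let $u$ consist of $h_0$ and the label. Take $m=0$, $W=\operatorname{diag}(W_1,\dots,W_N)$ and $\mathsf h_A=(h_0,\dots,h_{N-1})$. Put $e_n=\|h_n(y+iv)-h_n(y)\|$, so $e_0=0$. While $e_{n-1}\le1$ and $\|v\|\le1$, layer $n$ is holomorphic and

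$$e_n\lesssim e_{n-1}+\sqrt{d_0}\,\|v\|.$$

Thus $r_1=c^N/\sqrt{d_0}$, for a small absolute constant $c$, keeps every $e_n$ at most $1$. The constants $r_1$, $R_1$, $S_1$ and $d_1=Nd_0$ depend only on $N$ and $d_0$, and Lemma 1 gives the claim. ∎
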